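\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[paperwidth=8.5in,textwidth=6in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\e}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\bsx}{\boldsymbol{x}}
\newcommand{\bsone}{\boldsymbol{1}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\eps}{\epsilon}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\kl}{\mathrm{KL}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\clip}{clip}

\title{Exact error distributions for randomized quasi-Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The error of a randomized quasi-Monte Carlo (RQMC) estimate has a distribution that depends on the integrand in an unknown way. We remove this dependence for integrands with values in $[0,1]$. Given $\eps>0$, we construct an estimate $\hat\mu$ of the integral $\mu$ such that $(\hat\mu-\mu)/\eps$ is exactly standard logistic, for every measurable integrand in every dimension. This gives fixed width confidence intervals with exact coverage at all levels. If the RQMC variance is $O(n^{-\theta})$, then the expected number of evaluations is $O(\eps^{-2/\theta})$ for $\theta<2$, $O(\eps^{-1}\log(1/\eps))$ for $\theta=2$ and $O(\eps^{-1})$ for $\theta>2$. The algorithm is not told $\theta$. Student's $t$ distribution can be had at the same order of cost. More generally, for $\theta>1$, a prescribed smooth error density with tails like $\exp(-|y|^\gamma)$, $1\le\gamma\le2$, can be attained exactly at cost $O(\eps^{-\max(\gamma,2/\theta)})$, with one more logarithm when $\gamma\theta=2$. We prove matching lower bounds, including that logarithm.
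\end{abstract}

\section{Introduction}

We ask how much can be known, at finite cost, about the error of a randomized quasi-Monte Carlo (RQMC) estimate when the integrand is only known to lie between $0$ and $1$. It turns out that the whole distribution of the error can be prescribed in advance. Doing so preserves the RQMC convergence rate, down to a floor of order $1/N$ for $N$ evaluations that no guaranteed interval can pass.

An RQMC rule with $n$ points has variance $O(n^{-\theta})$, where, apart from logarithmic factors, $\theta=2$ for integrands of bounded variation and $\theta=3$ for smooth integrands under scrambling \cite{Owe97}. What is known about the distribution of the error is mostly asymptotic. There are central limit theorems for certain nets \cite{Loh03} and for a growing number of replicates \cite{NT24}, and there is asymptotic symmetry for very smooth integrands \cite{Pan25}. Student's $t$ intervals do well in simulations \cite{LNOT23}, without a guarantee. See \cite{Owe26} for a recent survey.

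Finite sample guarantees need an assumption \cite{BS56}. Jain, Hickernell, Owen and Sorokin \cite{JHOS} assume known bounds on the integrand and apply the betting intervals of \cite{WR24} to independent RQMC replicates. With $n$ chosen by an oracle, a conservative interval of width $\eps$ costs $\Theta(\eps^{-(\theta+1)/\theta})$ evaluations. That is $\eps^{-3/2}$ for $\theta=2$ and $\eps^{-4/3}$ for $\theta=3$. They leave open how to choose $n$ from the data and how to get confidence sequences.

Under the same assumption we obtain an exact pivot: $(\hat\mu-\mu)/\eps$ has a chosen density $p$, whatever the integrand. The integrand affects only the running time. If $p$ is smooth with tails like $\exp(-|y|^\gamma)$, and $\theta>1$, then the optimal order of the expected cost is
\begin{equation}\label{eq:rate}
\cc_{\gamma,\theta}(\eps)=
\begin{cases}
\eps^{-2/\theta}, & \gamma\theta<2,\\
\eps^{-\gamma}\log(1/\eps), & \gamma\theta=2,\\
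\eps^{-\gamma}, & \gamma\theta>2.
\end{cases}
\end{equation}
The case $\gamma=1$ covers the logistic and Student's $t$ distributions. It also covers densities that equal the standard normal one on any fixed interval, so the familiar $\hat\mu\pm1.96\,\eps$ can have exactly its nominal coverage. For $\gamma=1$ the lower bound holds even for conservative 95\% intervals, so exactness costs only a constant factor. At $\gamma=2$ the advantage of RQMC is gone.

Exact pivots of prescribed scale go back to Stein \cite{Ste45}, for Gaussian data. The closest earlier result that we know of is due to Huber \cite{Hub17}. He estimates the mean of independent $[0,1]$ valued variables with a known distribution of relative error, at the Monte Carlo cost. We borrow his device of turning a negative binomial count into a gamma variable. We also use Poisson coins of probability $e^{-\lambda}$ \cite{BPR06}, and ideas from Bernoulli factories \cite{KO94,NP05,GLR17}. Those methods take independent coins as input. To benefit from RQMC, we first convert the cancellation inside an RQMC sequence into coins that are both cheap and rarely nonzero.

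Section~\ref{sec:notation} has notation and background. Section~\ref{sec:logistic} constructs the logistic estimate, along with exact confidence intervals and sequences. Section~\ref{sec:general} treats other error distributions, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:finite} evaluates our cost bound in an example, and Section~\ref{sec:discussion} discusses limitations.

\section{Background and notation}\label{sec:notation}

An \emph{integrand} is a measurable $f:[0,1]^d\to[0,1]$, and $\mu=\mu(f)$ is its integral. We write $z_+=\max(z,0)$. The positive constants $c$ and $C$ may change from line to line. They never depend on $\eps$ or $f$.

\subsection{Estimators and pivots}

An \emph{estimator} evaluates $f$ at points that it chooses sequentially, using earlier values and its own random numbers. It stops after $T$ evaluations and returns $\hat\mu$. Its \emph{cost} is $\e(T)$, and computations that do not involve $f$ are not counted. It has \emph{exact error density $p$ at scale $\eps$} if $(\hat\mu-\mu)/\eps$ has density $p$ for every integrand. Following \cite{JHOS}, we call a confidence interval \emph{strict} if its coverage equals its nominal level.

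\subsection{RQMC sequences}

A \emph{block of level $k$} is a set of indices $\{j2^k+1,\dots,(j+1)2^k\}$ with $j\ge0$. We assume that we can generate independent copies of a random sequence $\bsx_1,\bsx_2,\dots$ with three properties:
\begin{enumerate}
\item each $\bsx_i$ is uniformly distributed on $[0,1]^d$,
\item for each $k$, the point sets indexed by the blocks of level $k$ all have the same distribution,
\item the sequence is almost surely equidistributed.
\end{enumerate}
These hold for Sobol' points under a random digital shift, a linear scramble with a digital shift \cite{Mat98}, or a nested uniform scramble \cite{Owe95}. The reason for the second property is that each block of the unrandomized sequence is a digital shift of the first one. The properties also hold for independent points, and for randomly shifted equidistributed lattice sequences in base $2$.

Let $\hat\mu_n=n^{-1}\sum_{i=1}^nf(\bsx_i)$ and $\sigma_n^2=\var(\hat\mu_n)$. Define
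\begin{equation}\label{eq:Nf}
e_k=\e|\hat\mu_{2^k}-\mu|,\qquad
\bar e_K=2^{-K}\Bigl(1+\sum_{k=0}^K2^ke_k\Bigr),\qquad
N_f(\eps)=\min\{2^K\mid \bar e_K\le\eps/8\}.
\end{equation}
Property 2 and the triangle inequality give $e_{k+1}\le e_k\le1$. Hence $\bar e_K\ge2e_K$, and $\bar e_{K+1}=\bar e_K/2+e_{K+1}$ lies between $\bar e_K/2$ and $\bar e_K$. Property 3 gives $e_k\to0$ for continuous $f$, and property 1 extends this to all integrands by approximation in $L^1$. So $N_f(\eps)$ is always finite.

Suppose that
\begin{equation}\label{eq:model}
\sigma_n^2\le\sigma_0^2n^{-\theta}\quad\text{for }n=1,2,4,\dots.
\end{equation}
Then $e_k\le\sigma_02^{-k\theta/2}$, and summing a geometric series gives
\begin{equation}\label{eq:Nrate}
N_f(\eps)=O(\cc_{1,\theta}(\eps))\quad\text{as }\eps\to0,
\end{equation}
with a constant that depends only on $\sigma_0$ and $\theta$.

\subsection{Logistic and log-gamma distributions}

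For an integer $r\ge1$, let $\xi_r=\log(\Gamma_r/\Gamma_r')$, where $\Gamma_r$ and $\Gamma_r'$ are independent gamma variables of shape $r$. Then $\xi_1$ is standard logistic, with $\Pr(|\xi_1|>x)=2/(1+e^x)$. The product formula for the gamma function gives
\begin{equation}\label{eq:cf}
\e(e^{i\omega\xi_r})=\frac{|\Gamma(r+i\omega)|^2}{\Gamma(r)^2}=\prod_{j\ge r}\frac1{1+\omega^2/j^2}.
\end{equation}
Markov's inequality applied to $\exp((\Gamma_r-e^x\Gamma_r')/2)$ gives $\Pr(\xi_r>x)\le(4e^{-x})^r$. Therefore
\begin{equation}\label{eq:xitail}
\Pr(|\xi_r|>x)\le2e^{-rx/2}\quad\text{for }x\ge4.
\end{equation}

\section{Exact logistic errors}\label{sec:logistic}

\subsection{Probes}

Fix a level $K\ge0$ and a center $m\in[0,1]$. A \emph{probe} returns a value in $\{-1,0,1\}$ whose mean is $\mu-m$. Think of the values $f(\bsx_i)-m$ as charges, with opposite charges cancelling inside ever larger blocks, as in the dyadic matching of \cite{AKT84}. The probe follows one unit of charge and stops as soon as that unit is cancelled.

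Take a fresh copy of the sequence and put $S(B)=\sum_{i\in B}(f(\bsx_i)-m)$. Choose $I$ uniformly in $\{1,\dots,2^K\}$. Let $B_k$ be the block of level $k$ containing $I$, and let $B_k'=B_{k+1}\setminus B_k$.

The probe evaluates $f(\bsx_I)$ and records the sign $s$ of $S(B_0)$. It is \emph{alive at level $0$} with probability $|S(B_0)|$. If it is alive at a level $k<K$, then it evaluates $f$ at the $2^k$ points of $B_k'$, and is alive at level $k+1$ with probability
\begin{equation}\label{eq:survive}
\frac{(sS(B_{k+1}))_+}{(sS(B_k))_++(sS(B_k'))_+}.
\end{equation}
Being alive at level $k$ implies $sS(B_k)>0$, so this ratio is well defined, and it is at most $1$. The probe returns $s$ if it is alive at level $K$. If it dies first, it stops and returns $0$.

\begin{lemma}\label{lem:probe}
Let $q_\pm$ be the probability that a probe returns $\pm1$, and let $2^K\rho$ be its expected number of evaluations. Then
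$$q_+-q_-=\mu-m\quad\text{and}\quad q_++q_-\le\rho\le\bar e_K-e_K+|\mu-m|.$$
\end{lemma}

\begin{proof}
Condition on the points. For each block $B\subseteq\{1,\dots,2^K\}$ of level $k$ and each sign $s$,
$$\Pr(I\in B,\text{ and the probe is alive at level $k$ with sign $s$})=2^{-K}(sS(B))_+.$$
This holds for $k=0$ by construction. For the induction step, add the formulas for the two halves of a block and multiply by~\eqref{eq:survive}, which is the same for both halves.

Now sum over the $2^{K-k}$ blocks, take expectations and use property 2. The probe is alive at level $k$ with sign $s$ with probability $\e((s(\hat\mu_{2^k}-m))_+)$. Taking $k=K$ gives $q_+-q_-=\mu-m$. It also follows that
$$2^K\rho=1+\sum_{k<K}2^k\,\e|\hat\mu_{2^k}-m|\le1+\sum_{k<K}2^ke_k+2^K|\mu-m|.$$
Finally, a probe that returns $\pm1$ has made $2^K$ evaluations, so $q_++q_-\le\rho$.
\end{proof}

\subsection{The estimate}

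The inputs are $\eps>0$ and an integer $r\ge1$. Use $r=1$ for logistic errors. All probes and all copies of the sequence are generated independently. Start with $K=0$.

\begin{enumerate}
\item \emph{Center.} Set $m=\hat\mu_{2^K}$, computed from a fresh copy of the sequence.
\item \emph{Test.} Run a Poisson number of probes, with mean $2/\eps$, one after another. Flag each one with probability equal to its number of evaluations divided by $2^K$. At the first flag, abandon the test, increase $K$ by one and return to step 1. If there is no flag, go on to step 3.
\item \emph{Measure.} A \emph{batch} is a Poisson number of probes, with mean $1/\eps$. Separately for $s=+1$ and $s=-1$, run batches until there have been $r$ in which no probe returned $s$. Let $G_s$ be the number of batches run, and draw $E_s$ from the gamma distribution with shape $G_s$ and scale $1$. Return
$$\hat\mu=m+\eps\log(E_+/E_-).$$
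\end{enumerate}

\begin{theorem}\label{thm:logistic}
For every integrand $f$, every $\eps>0$ and every $r\ge1$, the error $(\hat\mu-\mu)/\eps$ has the distribution of $\xi_r$, and
$$\e(T)\le8rN_f(\eps).$$
\end{theorem}

\begin{proof}
Condition on the pair $(K,m)$ that enters step 3. By Poisson thinning, a batch has no probe returning $s$ with probability $e^{-q_s/\eps}$. Place the batches at the arrival times of a unit rate Poisson process. The batches without an $s$ then form a Poisson process of rate $e^{-q_s/\eps}$, and $E_s$ is distributed as its $r$'th arrival time. So $E_+$ and $E_-$ are independent, and $E_s$ is distributed as $e^{q_s/\eps}\Gamma_r$. By Lemma~\ref{lem:probe}, $\hat\mu$ is distributed as
$$m+q_+-q_-+\eps\xi_r=\mu+\eps\xi_r.$$
This does not depend on $(K,m)$.

To bound the cost, suppose that level $K$ is reached. Step 1 uses $2^K$ evaluations. Condition on $m$ and put $\lambda=\rho/\eps$. Each probe in step 2 is flagged with probability $\rho$, so the test is passed with probability $e^{-2\lambda}$. By Wald's identity, the expected number of evaluations in step 2 is $2^K$ times the expected number of flags, and so it is at most $2^K$. If step 3 is run, then by Wald's identity and Lemma~\ref{lem:probe} its expected cost is
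$$r\bigl(e^{q_+/\eps}+e^{q_-/\eps}\bigr)\frac{2^K\rho}{\eps}\le r(1+e^\lambda)\lambda2^K.$$
Multiplying by $e^{-2\lambda}$ leaves at most $3r2^K/(2e)<0.56\,r2^K$. A visit to level $K$ therefore adds at most $(2+0.56r)2^K$ to the expected cost.

Since $\e|m-\mu|=e_K$, Lemma~\ref{lem:probe} gives $\e(\rho)\le\bar e_K$. The test at level $K$ thus fails with probability at most $2\e(\lambda)\le2\bar e_K/\eps$. Write $N_f(\eps)=2^{K_*}$. For $K\ge K_*$ the failure probability is at most $1/4$. So the algorithm stops almost surely, and
$$\e(T)\le(2+0.56r)\Bigl(\sum_{K<K_*}2^K+\sum_{i\ge0}4^{-i}2^{K_*+i}\Bigr)\le3(2+0.56r)2^{K_*}\le8rN_f(\eps).\qedhere$$
\end{proof}

The test in step 2 affects only the cost. A poor center or a level that is too small would make step 3 slow, but could not change the error distribution.

\subsection{Intervals and sequences}

\begin{corollary}\label{cor:ci}
Let $r=1$ and $0<\alpha<1$.
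\begin{enumerate}
\item[(a)] The estimate $\hat\mu$ is unbiased, and $\hat\mu\pm\eps\log(2/\alpha-1)$ contains $\mu$ with probability exactly $1-\alpha$.
\item[(b)] Run the algorithm independently at scales $2^{-j}$ for $j\ge1$, and form the intervals in (a) with $\alpha_j=1-(1-\alpha)^{1/(j(j+1))}$ in place of $\alpha$. They all contain $\mu$ with probability exactly $1-\alpha$. The $j$'th has half width at most $2^{-j}\log(2j(j+1)/\alpha)$, and the first $j$ together cost at most $16N_f(2^{-j})$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) is immediate. For (b), we have $\prod_j(1-\alpha_j)=1-\alpha$ and $\alpha_j\ge\alpha/(j(j+1))$. Also $\bar e_0\ge1$ and $\bar e_{K+1}\ge\bar e_K/2$, so $N_f(\eps/2)\ge2N_f(\eps)$ for $\eps\le1$. The cost bounds therefore sum geometrically.
\end{proof}

By~\eqref{eq:Nrate}, at an expected cost of $N$ these strict intervals have width $O(N^{-\theta/2})$ for $\theta<2$, $O(\log(N)/N)$ for $\theta=2$ and $O(1/N)$ for $\theta>2$. The oracle widths in \cite{JHOS} are $\Theta(N^{-\theta/(\theta+1)})$. The confidence sequence in (b) is wider than a single interval by a factor $O(\log\log N)$.

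\section{Other error distributions}\label{sec:general}

Let $1\le\gamma\le2$. A density $p=e^{-V}$ on $\real$ is \emph{$\gamma$-regular} if $V$ has five continuous derivatives, $\int p(w)V'(w)^2\rd w<\infty$, and there is $A\ge1$ such that for all $y$ and $w$
\begin{equation}\label{eq:regular}
|V^{(i)}(y)|\le A\quad(2\le i\le5)\qquad\text{and}\qquad|V'(y)-V'(w)|\le A(1+|y-w|)^{\gamma-1}.
\end{equation}
The logistic and Student's $t$ densities are $1$-regular. So is any smooth positive density that is standard normal on $[-B,B]$ and has exactly exponential tails further out. The density proportional to $\exp(-(1+y^2)^{\gamma/2})$ is $\gamma$-regular, and the normal density is $2$-regular.

For $0<\eps\le1$ let $J=\lceil\log_2(1/\eps)\rceil$, and define
$$M_1(\eps)=N_f(\eps),\qquad M_\gamma(\eps)=\sum_{j=0}^J2^{j\gamma}N_f(2^j\eps)\quad\text{for }\gamma>1.$$

\begin{theorem}\label{thm:general}
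Let $p$ be $\gamma$-regular. There are constants $c$ and $C$, depending only on $p$ and $\gamma$, with the following property. For every $\eps\in(0,1]$ there is an estimator with exact error density $p$ at scale $\eps$ that satisfies
$$\e(T)\le CM_\gamma(c\eps)$$
for every integrand. Under~\eqref{eq:model} this is $O(\cc_{\gamma,\theta}(\eps))$.
\end{theorem}

We will build a proposal whose density is within constant factors of the target, even far out in the tails, and then correct it by rejection. Throughout this section $u=\mu/\eps$, so $0\le u\le1/\eps$.

The first lemma supplies the rejection coin. It is a Bernoulli factory in the spirit of \cite{NP05}. Its proof strips off the factors in~\eqref{eq:cf} one at a time, as in the inversion theory of \cite{HW55}.

\begin{lemma}\label{lem:coin}
Let $a:\real\to[\delta,1-\delta]$ have four continuous derivatives, all bounded in absolute value by $D$, where $\delta,D>0$. Then we can flip a coin with probability of heads exactly $a(u)$ at cost at most $CN_f(\eps)$, where $C$ depends only on $\delta$ and $D$.
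\end{lemma}

\begin{proof}
Put $Q_rh(x)=\e(h(x+\xi_r))$. By~\eqref{eq:cf}, $\xi_r$ is distributed as $\xi_{r+1}$ plus an independent variable with density $(r/2)e^{-r|x|}$. Two integrations by parts then give
$$Q_{r+1}h=Q_r(h-r^{-2}h'')$$
whenever $h$, $h'$ and $h''$ are bounded and continuous. Let $v_r=\sum_{j\ge r}j^{-2}$, $h_r=a-v_ra''$ and $w_r=r^{-2}v_{r+1}\le r^{-3}$. The identity yields $Q_{r+1}h_{r+1}=Q_rh_r+w_rQ_ra^{(4)}$. Since $\var(\xi_r)=2v_r\to0$, we have $Q_rh_r\to a$, and so for every $k$
\begin{equation}\label{eq:series}
a=Q_kh_k+\sum_{r\ge k}w_rQ_ra^{(4)}.
\end{equation}
Choose $k$ so large that $\omega=2D\sum_{r\ge k}w_r$ satisfies $\omega+Dv_k\le\delta$. Then $\omega\le h_k\le1-\omega$.

With probability $2Dw_r$, for each $r\ge k$, draw $X=u+\xi_r$ by Theorem~\ref{thm:logistic} and return heads with probability $1/2+a^{(4)}(X)/(2D)$. With the remaining probability $1-\omega$, draw $X=u+\xi_k$ and return heads with probability $(h_k(X)-\omega/2)/(1-\omega)$. By~\eqref{eq:series}, heads has probability $a(u)$. The cost is at most $8N_f(\eps)(k+2D\sum_{r\ge k}r^{-2})$.
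\end{proof}

The second lemma lightens the tails. It merges intervals at different confidence levels, an idea used for sub-Gaussian mean estimation in \cite{DLLO16}. Define the convex function
$$\Psi(z)=\int_0^{|z|}\bigl(1+\min(v,3/\eps)\bigr)^{\gamma-1}\rd v\ \ge\ |z|.$$

\begin{lemma}\label{lem:light}
For each $b>0$ there is $c\in(0,1)$ such that the following holds for all $\eps\in(0,1]$. At cost at most $16M_\gamma(c\eps)$ we can draw $u+U$, where $U$ has a symmetric distribution that does not depend on $f$, and $\e(e^{b\Psi(U)})\le2$.
\end{lemma}

\begin{proof}
For $\gamma=1$ we have $\Psi(z)=|z|$, and we take $U=c\xi_1$ with $c$ small. Let $\gamma>1$. Put $\eps'=c\eps$, $J=\lceil\log_2(1/\eps')\rceil$ and $r_j=\lceil2^{j\gamma}\rceil$. For $j=0,\dots,J$, draw independent $X_j=\mu+2^j\eps'\xi_{r_j}$ by Theorem~\ref{thm:logistic}. This costs at most $16M_\gamma(\eps')$.

Let $\mathcal I_j$ be the interval $X_j\pm2^{j+2}\eps'$. Set $Z_0=X_0$, and for $j\ge1$ let $Z_j$ be the point of $\mathcal I_j$ closest to $Z_{j-1}$. Then $U'=(Z_J-\mu)/\eps'$ is an odd function of $(\xi_{r_0},\dots,\xi_{r_J})$, so its distribution is symmetric and free of $f$.

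Projecting onto an interval that contains $\mu$ cannot increase the distance to $\mu$. So if $\mu\in\mathcal I_i$ for all $i\ge j$, then $|U'|\le2^{j+3}$. By~\eqref{eq:xitail},
$$\Pr(|U'|>2^{j+3})\le\sum_{i=j}^J2e^{-2r_i}\le3\exp(-2\cdot2^{j\gamma}),\qquad0\le j\le J.$$
Also $|U'|\le2^{J+2}+2^J|\xi_{r_J}|$, so $\Pr(|U'|>z)\le2\exp(-2^{J(\gamma-1)}z/4)$ for $z\ge2^{J+3}$. Together these give $\Pr(|U'|>z)\le3\exp(-z\min(z,1/\eps')^{\gamma-1}/128)$ for all $z>0$. Thus $U=cU'$ satisfies
$$\Pr(|U|>z)\le3\exp\Bigl(-\frac{z\min(z,1/\eps)^{\gamma-1}}{128c}\Bigr).$$
For $z\ge1$ we have $\Psi(z)\le4z\min(z,1/\eps)^{\gamma-1}$, and for all $z>0$ we have $\Psi'(z)\le1+z$. Hence
$$\e(e^{b\Psi(U)})-1=\int_0^\infty b\Psi'(z)e^{b\Psi(z)}\Pr(|U|>z)\rd z$$
tends to $0$ as $c\to0$, uniformly in $\eps$, by dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Use Lemma~\ref{lem:light} with $b=4A+4$. Since $b\ge8$, we have $\e(U^2)\le2/b^2\le1/32$. Fix smooth functions $\chi,\phi,\psi:\real\to[0,1]$ as follows:
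\begin{itemize}
\item $\chi$ vanishes outside $[-1,1]$, is positive on $[-3/4,3/4]$, and has $\sum_{n\in\mathbb Z}\chi(w-n)=1$,
\item $\phi$ equals $1$ on $[-1,2]$ and vanishes outside $[-3/2,5/2]$,
\item $\psi$ equals $1$ on $[0,1]$ and vanishes outside $[-1/4,5/4]$.
\end{itemize}

\emph{The proposal.} Draw $W$ from $p$, and then an integer $n$ with probability $\chi(W-n)$. Put $k_n=\lceil1+V'(n)^2\rceil$, and let $X=u+\bar U_n$ be the average of $k_n$ independent draws from Lemma~\ref{lem:light}. Propose $Y=X+W$, and keep it with probability $\phi(\eps X)$. Because $|V'(n)-V'(W)|\le A$, we have $\e(k_n)\le C$. So a proposal costs at most $CM_\gamma(c\eps)$.

The kept proposals have sub-probability density $p(y-u)R(y,u)$, where
\begin{equation}\label{eq:R}
R(y,u)=\sum_{n\in\mathbb Z}\e\Bigl(\phi\bigl(\eps(u+\bar U_n)\bigr)\,\chi(w_n-n)\,e^{V(w_n+\bar U_n)-V(w_n)}\Bigr),\qquad w_n=y-u-\bar U_n.
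\end{equation}
The function $R$ does not involve $f$. We claim that there are constants $c_0>0$ and $C$, depending only on $p$ and $\gamma$, such that
\begin{equation}\label{eq:claim}
R(y,u)\ge c_0\quad\text{and}\quad|\partial_u^iR(y,u)|\le C\quad(0\le i\le4)
\end{equation}
for all $y\in\real$ and all $u$ with $-1/2\le\eps u\le3/2$.

\emph{Upper bounds.} Where the quantity inside the expectation in~\eqref{eq:R}, or one of its derivatives in $u$, is nonzero, we have $|\bar U_n|\le3/\eps$ and $|w_n-n|\le1$. There~\eqref{eq:regular} gives
\begin{equation}\label{eq:exponent}
|V(w_n+\bar U_n)-V(w_n)|\le(\sqrt{k_n}+A)|\bar U_n|+A\Psi(\bar U_n).
\end{equation}
The first four derivatives in $u$ of that exponent are at most $A|\bar U_n|$ in absolute value. Differentiating up to four times therefore contributes a factor of at most $C(1+|\bar U_n|)^4\le Ce^{|\bar U_n|}$. Moreover $1\{|w_n-n|\le1\}\le e^{1-|y-u-n|+|\bar U_n|}$. It follows that
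$$|\partial_u^iR(y,u)|\le C\sum_{n\in\mathbb Z}e^{-|y-u-n|}\,\e\Bigl(\exp\bigl(\sqrt{k_n}|\bar U_n|+(2A+2)\Psi(\bar U_n)\bigr)\Bigr).$$
By Jensen's inequality, $\e(e^{b\Psi(\bar U_n)})\le2$. By symmetry, and because $\cosh(x/\sqrt k)\le1+\cosh(x)/k$,
$$\e\bigl(e^{2\sqrt{k_n}|\bar U_n|}\bigr)\le2\bigl(\e(\cosh(2U/\sqrt{k_n}))\bigr)^{k_n}\le2\exp\bigl(\e(\cosh(2U))\bigr)\le2e^2.$$
The Cauchy--Schwarz inequality now gives the upper bounds in~\eqref{eq:claim}. The same domination justifies differentiating under the sum and the expectation.

\emph{Lower bound.} Keep only the term of~\eqref{eq:R} with $n$ nearest to $y-u$. By Chebyshev's inequality, $\sqrt{k_n}|\bar U_n|\le1/4$ with probability at least $1/2$. On that event the factor $\phi$ equals $1$, $|w_n-n|\le3/4$, and the right side of~\eqref{eq:exponent} is bounded by a constant. This proves~\eqref{eq:claim}.

\emph{The correction.} Given a kept proposal $Y=y$, define for $v\in\real$
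$$a_y(v)=\psi(\eps v)\frac{c_0}{2R(y,v)}+\frac{1-\psi(\eps v)}2.$$
By~\eqref{eq:claim}, $a_y$ satisfies the conditions of Lemma~\ref{lem:coin}, uniformly in $y$ and $\eps$. Accept $y$ with probability $a_y(u)=c_0/(2R(y,u))$, using that lemma with fresh randomness. If the proposal is not kept or not accepted, start again.

In each round, the accepted values have sub-probability density $(c_0/2)p(y-u)$. The number of rounds thus has mean $2/c_0$, and the accepted $Y$ has density $p(y-u)$. Return $\hat\mu=\eps Y$. Wald's identity and $N_f(\eps)\le M_\gamma(c\eps)$ give the cost bound.

Finally, assume~\eqref{eq:model}. The case $\gamma=1$ is~\eqref{eq:Nrate}. For $\gamma>1$ and $\theta<2$, equation~\eqref{eq:Nrate} gives
$$M_\gamma(\eps)=O\Bigl(\eps^{-2/\theta}\sum_{j=0}^J2^{j(\gamma-2/\theta)}\Bigr)=O(\cc_{\gamma,\theta}(\eps)).$$
For $\gamma>1$ and $\theta\ge2$, apply this with $\theta$ replaced by any value in $(2/\gamma,2)$.
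\end{proof}

\section{Lower bounds}\label{sec:lower}

The lower bounds do not require exactness, and the estimator may place its points anywhere. Fix a nonincreasing function $\beta$ and consider estimators for which
\begin{equation}\label{eq:beta}
\Pr(|\hat\mu-\mu|\ge\eps y)\le\beta(y)\quad\text{for all $y>0$ and all integrands.}
\end{equation}
For $1<\gamma\le2$, we say that $\beta$ has \emph{order $\gamma$} if $\beta(y)\le Ce^{-cy^\gamma}$. We say that it has \emph{order $1$} if $\beta(y)\le0.05$ for some $y$. Order $1$ covers every exact error density, and also every conservative 95\% interval of width $O(\eps)$. The constants in this section depend on $\beta$, $\gamma$ and $\theta$.

\subsection{A bound for every integrand}

The first bound uses the classical idea of hiding mass in small random cells \cite{Bak59}.

\begin{theorem}\label{thm:every}
Let~\eqref{eq:beta} hold with $\beta$ of order $\gamma$. For all small enough $\eps$, we have $\e(T)\ge c\eps^{-\gamma}$ for every integrand.
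\end{theorem}

\begin{proof}
By symmetry, assume that $\mu(f)\le1/2$. Let $\delta\le1/2$ satisfy $\beta_0:=\beta(\delta/(5\eps))\le1/4$. Split the cube into many cells of equal volume, and form $\tilde f$ by replacing $f$ with $1$ on each cell independently with probability $\delta$. As the number of cells grows, $\mu(\tilde f)$ converges in probability to $\mu+\delta(1-\mu)\ge\mu+\delta/2$.

Run the estimator on $f$ and on $\tilde f$ with the same random numbers. With probability at least $1/2$, the run on $f$ has $T\le4\e(T)$ and $\hat\mu<\mu+\delta/5$. Given that run, the run on $\tilde f$ is identical to it with probability at least $(1-\delta)^T$. Applying~\eqref{eq:beta} to $\tilde f$ and letting the number of cells tend to infinity gives $(1-\delta)^{4\e(T)}/2\le\beta_0$. Hence
$$\e(T)\ge\frac1{8\delta}\log\frac1{2\beta_0}.$$
For $\gamma>1$, take $\delta=1/2$. For $\gamma=1$, take $\delta=5\eps y$ where $\beta(y)\le0.05$.
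\end{proof}

So the cost $O(1/\eps)$ in the smooth case is optimal for each individual integrand, and boundedness alone cannot give a guaranteed interval of width $N^{-3/2}$. The theorem also shows that an error that is normal all the way into its tails requires the Monte Carlo cost $\eps^{-2}$, even when $f$ happens to be constant.

\subsection{A bound for the variance model}

Let $\cf_\theta$ be the set of integrands for which Sobol' points with a random digital shift have $\sigma_n^2\le n^{-\theta}$ for $n=1,2,4,\dots$.

\begin{theorem}\label{thm:class}
Let $\theta>1$, and let~\eqref{eq:beta} hold with $\beta$ of order $\gamma$. For all small enough $\eps$,
$$\sup_{f\in\cf_\theta}\e(T)\ge c\,\cc_{\gamma,\theta}(\eps).$$
\end{theorem}

We construct one random integrand in $\cf_\theta$ and a different alternative to it for each block size. Ruling out each alternative takes separate work, and the amounts add. A similar effect is behind the logarithm for universal restart strategies in \cite{LSZ93}.

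\begin{proof}
Theorem~\ref{thm:every} covers $\gamma\theta>2$, so assume that $\gamma\theta\le2$. Let $\bar T$ be the supremum, which we may assume finite.

\emph{The random integrand.} Our integrands depend only on the binary digits $z_1,z_2,\dots$ of the first coordinate. In that coordinate the Sobol' sequence is the van der Corput sequence, so $\hat\mu_{2^k}$ is distributed as $\e(f\mid z_{k+1},z_{k+2},\dots)$ at a uniform random point.

Let $K=\lceil2\log_2(1/\eps)\rceil$ and $L=\lceil3\log_2(1/\eps)\rceil$. For $0\le k\le K$, a \emph{node of level $k$} is a set on which $z_{k+1},\dots,z_{K+L}$ take given values. We call the nodes of level $0$ \emph{cells}, and the $2^L$ nodes of level $K$ \emph{trees}. For a node $B$ of level $k+1$, let $H_B$ equal $(-1)^{z_{k+1}}$ on $B$ and $0$ elsewhere. Fix $\kappa\in(1/2,\theta/2)$, take independent standard normal variables $Z_B$, and put
$$\eta_k=\frac1{20}\min\Bigl(2^{-k\theta/2},\frac{2^{-k\kappa}}{\sqrt{\log(1/\eps)}}\Bigr),\qquad
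g=\sum_{k=0}^{K-1}\eta_k\sum_{B\text{ of level }k+1}Z_BH_B.$$
Note that $\eta_{k+1}\le2^{-\kappa}\eta_k$, and so $\sum_{i\ge k}\eta_i^2\le2\eta_k^2$. Let $f_0=\clip(1/2+g)$, where $\clip$ is the projection onto $[0,1]$.

On each of the at most $4\eps^{-5}$ cells, $g$ is Gaussian with variance at most $1/(200\log(1/\eps))$, so $\Pr(|g|>1/4)\le2\eps^6$ there. With probability $1-o(1)$, we therefore have $|g|\le1/4$ everywhere. By Chebyshev's inequality, also with probability $1-o(1)$, the average of $Z_B^2$ is at most $2$ at every level. When both events occur, $\mu(f_0)=1/2$. By orthogonality of the $H_B$, we then have $\sigma^2_{2^k}\le4\eta_k^2$ for $k<K$, and $\sigma^2_{2^k}=0$ for $k\ge K$. Thus $f_0\in\cf_\theta$.

\emph{The alternatives.} Fix $k<K$ and $\pi\in(0,1/2]$, and write $\delta=\eta_k$ and $y=\pi\delta/\eps$. Give each tree $t$ an independent Bernoulli variable $\tau_t$ with mean $\pi$, and let $f_1=\clip(1/2+g+\delta\tau_t)$ on tree $t$. The averages of $f_1$ over the trees are independent and lie in $[0,1]$. Their mean is at least $1/2+\pi\delta/2$, since $g$ is symmetric and $\Pr(|g|\le1/4)\ge1/2$. By Hoeffding's inequality,
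$$\Pr\bigl(\mu(f_1)<1/2+\eps y/4\bigr)\le\exp(-2^L\eps^2y^2/8)\le e^{-y^2}.$$

Cut the estimator off after $8\bar T$ evaluations. We let it see the unclipped values, and we count each cell only once. Let $T_t$ be the number of cells it examines in tree $t$. We also add $\tau_t$ to the record of the run as soon as $T_t>2^k$, with $\tau_t=0$ for $f_0$. The estimator makes no use of this extra information. Let $P_0$ and $P_1$ be the distributions of the record under $f_0$ and $f_1$.

Consider the event that the estimator finishes in time and returns $\hat\mu\le1/2+\eps y/8$. If $\beta(y/8)\le0.05$, then this event has probability at least $1/2$ under $P_0$, and at most $\beta(y/8)+e^{-y^2}$ under $P_1$. The data processing inequality for Kullback--Leibler divergence gives
\begin{equation}\label{eq:kllow}
\kl(P_0\,\|\,P_1)\ge\frac12\log\frac1{\beta(y/8)+e^{-y^2}}-\log2.
\end{equation}

\emph{Information in one tree.} Let $Q$ be a nonempty set of at most $2^j$ cells in one tree, with $j<K$, and let $\Sigma$ be the covariance matrix of $g$ on $Q$. It is nonsingular, because $Q$ is not the whole tree and the $H_B$ span the functions that sum to zero on the tree. We claim that
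\begin{equation}\label{eq:info}
\bsone^{\mathsf T}\Sigma^{-1}\bsone\le\eta_j^{-2}.
\end{equation}
The reciprocal of the left side is the least variance of $\sum_{x\in Q}w_xg(x)$ over weights with sum $1$. For such weights, let $w(B)$ be the total weight in node $B$, and put $s_i=2^{-i}\sum_{B\text{ of level }i}w(B)^2$. The identity $(a-b)^2=2a^2+2b^2-(a+b)^2$ shows that $s_i\ge s_{i+1}$ and that the variance equals
$$\sum_{i=0}^{K-1}2^{i+1}\eta_i^2(s_i-s_{i+1})\ \ge\ 2^{j+1}\eta_j^2(s_0-s_{j+1}).$$
The inequality holds because $2^i\eta_i^2$ is decreasing. By Cauchy--Schwarz, $s_{j+1}\le s_0/2$ and $s_0\ge2^{-j}$. This proves~\eqref{eq:info}.

\emph{Upper bound on the divergence.} Let $\Lambda_t$ be the Gaussian likelihood ratio for a shift by $\delta$, based on the first $\min(T_t,2^k)$ cells examined in tree $t$. Then $\log\Lambda_t=\delta S_t-\delta^2I_t/2$, where $S_t=\bsone^{\mathsf T}\Sigma^{-1}g$ and $I_t=\bsone^{\mathsf T}\Sigma^{-1}\bsone$ on those cells. Under $P_0$, each new value is conditionally Gaussian given the past, and $S_t$ evolves as a martingale with predictable quadratic variation $I_t$. The number of steps is bounded, so $\e_0(S_t)=0$ and $\e_0(S_t^2)=\e_0(I_t)$.

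The likelihood ratio of $P_1$ to $P_0$ is $\prod_t\ell_t$, where $\ell_t=1-\pi+\pi\Lambda_t$ if $T_t\le2^k$, and $\ell_t=1-\pi$ otherwise. In the first case $-\log\ell_t\le-\pi\log\Lambda_t$ by concavity. In the second, $-\log\ell_t\le2\pi$. Since $\log\Lambda_t\le\delta S_t\le(1+\delta^2S_t^2)/2$, in both cases
$$-\log\ell_t\le\pi\Bigl(-\log\Lambda_t+\frac52\,1\{T_t>2^k\}+\frac{\delta^2S_t^2}2\Bigr).$$
The expectation of the right side is $\pi\,\e_0(\delta^2I_t+(5/2)1\{T_t>2^k\})$. For $T_t\ge1$ put $j_t=\lceil\log_2T_t\rceil$. By~\eqref{eq:info}, $\delta^2I_t\le2^{-2\kappa(k-j_t)_+}$. Therefore
\begin{equation}\label{eq:klup}
\kl(P_0\,\|\,P_1)\le\frac72\,\pi\,\e_0\Bigl(\sum_{t:T_t\ge1}2^{-2\kappa(k-j_t)_+}\Bigr).
\end{equation}

\emph{Summing over block sizes.} Let $y_0$ be a large constant, and consider any $k$ with $\eta_k\ge2y_0\eps$. Every such $k$ is below $K$. If $\gamma>1$, take $\pi=1/2$, so that~\eqref{eq:kllow} is at least $cy^\gamma$. If $\gamma=1$, take $\pi=y_0\eps/\eta_k$, so that $y=y_0$ and~\eqref{eq:kllow} is at least $1/2$. In both cases~\eqref{eq:klup} gives
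$$c\Bigl(\frac{\eta_k}\eps\Bigr)^\gamma\le\e_0\Bigl(\sum_{t:T_t\ge1}2^{-2\kappa(k-j_t)_+}\Bigr).$$
The distribution of the $T_t$ under $P_0$ does not depend on $k$ or $\pi$. Because $2\kappa>1$, we have $\sum_{k\ge0}2^k2^{-2\kappa(k-j_t)_+}\le CT_t$. Multiplying by $2^k$, summing over $k$ and using $\sum_tT_t\le8\bar T$, we get
$$\bar T\ge c\sum_{k:\,\eta_k\ge2y_0\eps}2^k\Bigl(\frac{\eta_k}\eps\Bigr)^\gamma.$$
Here $\eta_k=2^{-k\theta/2}/20$ for all but the first $O(\log\log(1/\eps))$ values of $k$. The last term is of order $\eps^{-2/\theta}$. If $\gamma\theta=2$, then on the order of $\log(1/\eps)$ terms are each of order $\eps^{-\gamma}$.
\end{proof}

Theorems~\ref{thm:general} and~\ref{thm:class} together show that, for $\theta>1$, the rate~\eqref{eq:rate} is the optimal cost over $\cf_\theta$ for every $1$-regular density. For $\gamma>1$ it is optimal for every $\gamma$-regular density whose tail probabilities are $O(e^{-cy^\gamma})$.

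\section{A finite sample evaluation}\label{sec:finite}

For $f(x)=1\{x<1/3\}$ and scrambled points in one dimension, only one of the $2^k$ strata contributes to the error. Its value is a Bernoulli variable with mean $1/3$ or $2/3$, so $e_k=(4/9)2^{-k}$ and $\bar e_K=2^{-K}(1+4(K+1)/9)$. A strict 95\% logistic interval of width $W$ has $\eps=W/(2\log39)$. The oracle Bennett interval for this integrand needs about $(4.826/W)^{3/2}$ evaluations \cite{JHOS}.

Table~\ref{tab:cost} compares these formulas. It is not a simulation. Our constants have not been optimized, and our bound falls below the oracle's cost only at high precision. At moderate precision the betting intervals may well be cheaper.

\begin{table}[h]\centering
\begin{tabular}{ccc}
\toprule
$W$ & Oracle Bennett cost & Upper bound $8N_f(\eps)$\\
\midrule
$10^{-3}$ & $3.4\times10^{5}$ & $8.4\times10^{6}$\\
$10^{-6}$ & $1.1\times10^{10}$ & $8.6\times10^{9}$\\
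$10^{-9}$ & $3.4\times10^{14}$ & $1.8\times10^{13}$\\
\bottomrule
\end{tabular}
\caption{\label{tab:cost}Evaluations for a 95\% interval of width $W$ when $f(x)=1\{x<1/3\}$.}
\end{table}

\section{Discussion}\label{sec:discussion}

Our estimators use a random number of evaluations with no fixed upper limit, and this cannot be avoided. Suppose that an estimator with an exact error density always had $T\le N$. Let $f$ be the indicator of a random union of equal cells, each included independently with probability $t$. Then $\e(e^{i\omega\hat\mu})$ is a polynomial in $t$ of degree at most $N$. As the cells shrink, it converges to $e^{i\omega t}$ times a constant that is nonzero for small $\omega$. For $\omega\ne0$ that limit is not a polynomial, which is a contradiction.

The logistic estimate has uses beyond intervals. The event $\hat\mu>m$ has probability exactly $1/(1+e^{-(\mu-m)/\eps})$. So it implements Barker's acceptance step \cite{GLR17,SG25}, at the cost given by Theorem~\ref{thm:logistic}, when the log acceptance ratio is a large multiple of the integral of a bounded function.

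The algorithm of Section~\ref{sec:logistic} needs only the RQMC generator and standard random variates. The correction in Section~\ref{sec:general} also needs the function $R$ and its derivatives. These do not involve $f$, but we have not studied how to compute them efficiently.

Theorem~\ref{thm:every} does not depend on the choice of RQMC sequence. Theorem~\ref{thm:class} is for digital shifts, so it shows that our upper bounds cannot be improved for all RQMC sequences at once. It leaves open whether the additional independence in a nested uniform scramble can remove the logarithm at $\gamma\theta=2$.

\end{document}
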